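# When Can More Data Hurt? Monotone Policies for Linear Optimization with Uncertain Objectives

Claude

*Autonomous unpublished manuscript*

When the coefficients of a linear objective are estimated with unequal precision, collecting more data on some of them can make decisions worse. We call a policy *monotone* if this never happens in expectation, whatever the true objective, and we study such policies under independent Gaussian errors. Over a polytope, sample average approximation (SAA) is monotone if and only if the polytope is a zonotope. For binary problems other than independent yes/no decisions, any policy that shares SAA's large-sample guarantees and never makes a choice known to be inferior fails to be monotone. Best-in-class policies for the small-data, large-scale regime can lose nearly all of their reward when given more data. Nevertheless, every compact feasible region in $[0,1]^n$ admits a monotone policy with regret at most $\|\sigma\|_1/\sqrt{2\pi}+O(\sqrt{\log n}\,\|\sigma\|_2)$, where $\sigma$ is the vector of standard errors. The first term is SAA's own worst-case regret, and the bound has the best possible order for monotone policies. For packing problems, the worst-case multiplicative price of monotonicity is $\Theta(\sqrt{\log n})$.

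*Key words:* Data-driven optimization. Small-data, large-scale regime. Monotone learning. Zonotopes.

## 1. Introduction

Data rarely arrive evenly. A firm improves some of its estimates, leaves the others alone, and expects its decisions to benefit. Two examples show that they may not.

**Instrumenting a Route:** A dispatcher picks the apparently fastest of three routes from equally noisy estimates. The first route is slightly faster than the others and is picked with probability about $1/3$. A new sensor then reveals its exact travel time. The route now wins only when both other estimates err on the slow side, which has probability about $1/4$.

**Testing the Best Keywords:** An advertiser buys the 5% of keywords with the highest estimated returns. Half of all keywords are profitable, and only these receive further testing. As their estimates sharpen, lucky estimates of worthless keywords crowd them out, and the reward falls to nearly zero.

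The second instance is Example 2.6 of Gupta and Rusmevichientong (2021), henceforth GR. They use it to show that SAA can perform poorly on the problem

$$Z^*(\mu)=\max_{x\in\mathcal X}\ \mu^\top x ,$$

where $\mathcal X$ is known and each $\mu_j$ is estimated with known precision $\nu_j$. But SAA fails in that example *because* precisions increase. We therefore ask: for which feasible regions, and at what cost, can one guarantee that raising a precision never lowers the expected reward?

**Our Contributions and Main Results:** We first show that familiar policies seldom offer this guarantee. Over a polytope, SAA offers it exactly when the polytope is a zonotope (Theorem 3.1). For binary problems, this obstruction extends to every policy with two basic properties of SAA (Theorem 3.3). Tuning does not help: on a ranking problem, more data can take GR's near-oracle policy from 99% of the full-information optimum to 1% (Proposition 3.4).

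We then construct exactly monotone policies for every compact feasible region (Theorem 4.1). In the small-data, large-scale regime, one of them matches SAA's worst-case regret over feasible regions, including the leading constant. Finally, we prove a lower bound of matching order for every profile of precisions (Theorem 5.1).

**Relationship to Prior Work:** For choosing the best of several normal populations, Lam and Chiu (1976) showed that the natural rule's probability of correct selection need not increase with each sample size; see also Tong and Wetzell (1979). Their feasible region is a simplex, and our routing example is of this kind. We identify all polytopes on which the phenomenon occurs. Basu et al. (2021) prove that SAA is admissible for linear objectives, and Yang and Yuan (2026) determine minimax regret rates. Neither compares a policy with itself at different precisions. Iqbal and Rainforth (2026) study when more informative experiments can hurt a fixed rule, with risk averaged over a prior. We require monotonicity at every $\mu$.

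The closest positive results are the monotone classifiers of Pestov (2022) and Bousquet et al. (2022). From the latter we borrow the idea of handicapping a rule by an amount that shrinks as data accumulate. Those works have a single sample size, and they show that monotonicity costs little. Our $n$ precisions are only partially ordered, and reducing them to a common level can multiply regret by a factor of order $n$. We also find that monotonicity has an unavoidable price.

Our construction uses three other known ideas: Gaussian smoothing of an optimal value (Abernethy et al. 2014), differentiating that value in the noise level (Gupta et al. 2024), and leaving a baseline only for a robustly better solution (Ghavamzadeh et al. 2016).

## 2. Formulation and Properties of Monotone Policies

Let $n\ge2$ and let $\mathcal X\subseteq[0,1]^n$ be nonempty and compact. We observe $\hat\mu=\mu+\sigma\circ\xi$, where $\sigma_j=\nu_j^{-1/2}$, $\xi$ is standard normal, and $\circ$ is the entrywise product. We write $\phi$ and $\Phi$ for the standard normal density and distribution function, and $|\cdot|$ for the Euclidean norm. We omit GR's factor $1/n$ from the objective.

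A *policy* is a possibly randomized map from $(\hat\mu,\nu)$ to $\operatorname{conv}\mathcal X$. Since the objective is linear, any point of $\operatorname{conv}\mathcal X$ can be implemented as a lottery over $\mathcal X$. Let $p(\mu,\nu)$ be the policy's expected decision, which is continuous in $\mu$. Its *regret* is

$$R(\mu,\nu)=Z^*(\mu)-\mu^\top p(\mu,\nu).$$

**Definition 2.1 (Monotone Policy)** A policy is *monotone* if $R(\mu,\nu')\le R(\mu,\nu)$ for all $\mu\in\mathbb R^n$ whenever $\nu'\ge\nu$ entrywise.

Our benchmark is the minimax regret $R^*(\nu)=\inf\sup_\mu R(\mu,\nu)$ over *all* policies. With $w(\sigma)=\mathbb E Z^*(\sigma\circ\xi)$,

$$(1-2^{-1/2})\,w(\sigma)\ \le\ R^*(\nu)\ \le\ \sup_\mu R^{SAA}(\mu,\nu)\ \le\ w(\sigma)\ \le\ \frac{\|\sigma\|_1}{\sqrt{2\pi}}. \tag{2.1}$$

The first inequality appears in Proposition 2.1 of Yang and Yuan (2026); its left side is the Bayes regret under the prior $\mathcal N(0,\operatorname{diag}\sigma^2)$. The third holds because SAA earns at least $\mathbb EZ^*(\hat\mu)-w(\sigma)\ge Z^*(\mu)-w(\sigma)$.

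The constant $1/\sqrt{2\pi}$ is sharp for SAA. Take $\mathcal X=\{0\}\cup(\{0,1\}^{n-1}\times\{1\})$, $\sigma=\mathbf 1$ and $\mu=-\gamma n e_n$ with $0<\gamma<1/\sqrt{2\pi}$. Then SAA sets $x_n=1$ with probability tending to one and loses $\gamma n$.

**Example 2.2 (Leveling Down)** Add independent noise until every standard error equals $\sigma_{\max}$, and then apply SAA. The expected reward is the derivative of the convex function $t\mapsto\mathbb EZ^*(t\mu+\xi)$ at $t=1/\sigma_{\max}$, so this policy is monotone. However, one poor estimate spoils all the others. On $[0,1]^n$, its worst-case regret has order $n\sigma_{\max}$ instead of $\|\sigma\|_1$.

The following constraint drives both our negative and our positive results.

**Lemma 2.3 (Fixed Default)** *For a monotone policy, $p(0,\nu)$ does not depend on $\nu$.*

*Proof:* If $\nu'\ge\nu$, then $\mu^\top[p(t\mu,\nu')-p(t\mu,\nu)]\ge0$ for all $\mu$ and all $t>0$. Letting $t\downarrow0$ and using both $\mu$ and $-\mu$ gives $p(0,\nu')=p(0,\nu)$. Any two precision vectors have a common upper bound. □

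## 3. The Performance of Existing Policies as Data Accumulate

Proofs for this section are in Appendix A.

### 3.1. SAA Is Monotone Only over Zonotopes

A *zonotope* is a Minkowski sum of finitely many line segments.

**Theorem 3.1 (Characterization for SAA)** *Suppose $\operatorname{conv}\mathcal X$ is a polytope. Then SAA is monotone if and only if $\operatorname{conv}\mathcal X$ is a zonotope.*

Over a zonotope, SAA splits into two-way comparisons, each of which benefits from data. Conversely, Lemma 2.3 must hold on every face, and this forces each two-dimensional face to be centrally symmetric.

Call $\mathcal X\subseteq\{0,1\}^n$ a *cube* if it consists of the points $x_0+\sum_{i\in I}d_i$, $I\subseteq\{1,\dots,k\}$, for vectors $d_i$ with disjoint supports. Call $\mathcal X$ a *packing* region if $0\le x'\le x\in\mathcal X$ implies $x'\in\mathcal X$.

**Corollary 3.2 (Binary and Packing Problems)** *Over $\mathcal X\subseteq\{0,1\}^n$, SAA is monotone if and only if $\mathcal X$ is a cube. Over a packing polytope, it is monotone if and only if the polytope is a box.*

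### 3.2. An Impossibility Result for Binary Problems

For binary problems, the difficulty is not specific to SAA. In this subsection only, we allow $\nu_j=\infty$, meaning that $\mu_j$ is observed exactly.

**Theorem 3.3 (Three Incompatible Properties)** *Let $\mathcal X\subseteq\{0,1\}^n$. A policy with all of the following properties exists if and only if $\mathcal X$ is a cube.*

i) (Monotonicity) *It is monotone on $(0,\infty]^n$.*

ii) (Large-sample performance) *As $S\to\infty$, $\sup_\mu R(\mu,S\mathbf 1)=O(S^{-1/2})$, and $R(\mu,S\mathbf 1)=O(1/S)$ for each fixed $\mu$.*

iii) (No known waste) *If $\nu_j$ is the only finite precision, its decision $x$ almost surely maximizes $\mu^\top x'$ over $\{x'\in\operatorname{conv}\mathcal X:x'_j=x_j\}$.*

SAA has properties ii) and iii), while leveling down has i) and ii). Property iii) only compares solutions whose difference in value is known exactly, so every admissible policy has it. Thus, outside of cubes, a monotone policy with SAA's large-sample performance is inadmissible at some $\nu$.

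### 3.3. Best-in-Class Policies Are Not Monotone

GR's Bayes-Inspired class contains SAA. By their Theorem 4.3, their tuned policy therefore satisfies the hypothesis of the next result.

**Proposition 3.4 (More Data Can Erase the Reward)** *For each $\epsilon\in(0,1)$ there are $\alpha>0$ and $0<\nu_{\min}<\nu_{\max}$ with the following property. Let $\mathcal X=\{x\in[0,1]^n:\sum_jx_j\le\alpha n\}$. Suppose a policy's expected reward is at least that of SAA minus $o(n)$, uniformly over $\mu\in\{0,1\}^n$ and $\nu\in[\nu_{\min},\nu_{\max}]^n$. Then, for all large $n$, there are $\mu$ and $\nu\le\nu'$ in these sets with $Z^*(\mu)=\alpha n$ and*

$$\mu^\top p(\mu,\nu)\ge(1-\epsilon)Z^*(\mu),\qquad \mu^\top p(\mu,\nu')\le\epsilon Z^*(\mu).$$

The reason is that the pattern of precisions can itself reveal the good items, and further data can erase that pattern. A monotone policy cannot compete with SAA instance by instance, so we turn to worst-case regret.

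## 4. Monotone Policies over Arbitrary Feasible Regions

Let $\Delta(\sigma)=\max_{x,x'\in\mathcal X}\sum_j\sigma_j|x_j-x_j'|$.

**Theorem 4.1 (Monotone Policies with Small Regret)** *There is a universal constant $C$ such that every compact $\mathcal X\subseteq[0,1]^n$ admits*

i) *a monotone policy with $R(\mu,\nu)\le\|\sigma\|_1/\sqrt{2\pi}+C\sqrt{\log n}\,\|\sigma\|_2$ for all $\mu,\nu$, and*

ii) *a monotone policy with $R(\mu,\nu)\le C\sqrt{\log n}\,\Delta(\sigma)$ for all $\mu,\nu$.*

### 4.1. Performance in the Small-Data, Large-Scale Regime

Suppose $n\to\infty$ with precisions bounded above and below. Then $\sqrt{\log n}\,\|\sigma\|_2=o(\|\sigma\|_1)$, so part i) matches SAA's sharp guarantee in (2.1) to first order.

The bound also has the optimal order on each of GR's polyhedra $\{x\in[0,1]^n:\frac1n\sum_jA_jx_j\le b\}$. Suppose $\|A_j\|_\infty\le C_A$ and some feasible $x^0$ has slack $s_0$ in every row. Then the polyhedron contains $(1-\gamma)x^0+\gamma[0,1]^n$ for $\gamma=\min(1,s_0/C_A)$, so $w(\sigma)\ge\gamma\|\sigma\|_1/\sqrt{2\pi}$. By (2.1), our policy is asymptotically minimax up to a factor $O(1/\gamma)$. This factor depends on neither the number of constraints nor $\nu_{\max}/\nu_{\min}$.

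### 4.2. The Policy and a Proof Outline for Theorem 4.1

Assume $\mathcal X$ is not a single point. Discard constant coordinates, and rescale the others so that each has minimum 0 and maximum 1. This preserves $\Delta$ and can only decrease $\sigma$. We keep the original $n$ as an upper bound on the dimension. With $s=\|\sigma\|_1$ and $\kappa=\|\sigma\|_2$, we now have $s/n\le\min\{\kappa,\Delta(\sigma)\}$.

By John's ellipsoid theorem, $\operatorname{conv}\mathcal X=x_0+BV$ for a matrix $B$ and a convex body $V\subset\mathbb R^d$, $d\le n$, with

$$\{|v|\le1\}\subseteq V\subseteq\{|v|\le n\}.$$

The rows $b_j$ of $B$ satisfy $|b_j|\le1/2$ and $|b_j^\top v|\le1$ on $V$. Put $\theta=B^\top\mu$. Choosing $v\in V$ then gains $\theta^\top v$ over the default $x_0$. For a large universal constant $C_0$, set

$$\Lambda=C_0\sqrt{\log n},\qquad K=8n\Lambda,\qquad\delta=\frac1{n^2K},\qquad\varepsilon=\frac1{n^3K}.$$

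Below, $\xi$, $\zeta\in\mathbb R^d$ and $\zeta_0\in\mathbb R$ denote independent standard normals. The construction rests on three ideas.

**1) Attenuating the Signal.** Draw $T$ uniformly from $[0,1]$. By adding Gaussian noise to $TB^\top\hat\mu$, form a vector $z$ distributed as $T\theta+\eta$, where

$$\eta=\sum_j\sigma_j\xi_jb_j+\delta s\,\zeta$$

is independent of $T$.

**2) Charging for Leaving the Default.** For parts i) and ii) respectively, define the charge

$$\Pi(v)=\frac sn+\frac s{\sqrt{2\pi}}+\kappa(\Lambda+\zeta_0)\qquad\text{or}\qquad\Pi(v)=\frac sn+\Lambda\sum_j\sigma_j|b_j^\top v|.$$

Let $G(z)=\max\{0,\ \max_{v\in V}[z^\top v-\Pi(v)]\}$. The *main rule* returns a maximizer $v(z)$ if $G(z)>0$, and $v(z)=0$ otherwise. The function $G$ is convex and $v=\nabla G$ almost everywhere. Hence, with $F(\theta)=\mathbb EG(\theta+\eta)$, the main rule's expected gain is

$$\int_0^1\theta^\top\nabla F(t\theta)\,dt=F(\theta)-F(0).$$

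More data lower the charge fast enough to offset any harm, up to a very small error (Lemma B.1).

**3) Removing the Remaining Error.** The main rule's mean decision at $\theta=0$ is $m=\nabla F(0)$. It is tiny but varies with $\sigma$, which Lemma 2.3 forbids. The covariance of $B^\top\hat\mu/s$ is at most the identity, so we can add noise to obtain a vector $\ell$ distributed as $\theta/s+\zeta$. With $q_0=\mathbb P(|\zeta|\le K/2)$, the *auxiliary rule* returns

$$\operatorname{proj}_V(\ell/K)-\frac{1-\varepsilon}{\varepsilon q_0}\,m\,\mathbb I(|\ell|\le K/2). \tag{4.1}$$

The second term cancels $m$ at the origin. The first improves strictly with data and absorbs the second-order error that remains (Lemma B.2).

Our policy uses the auxiliary rule with probability $\varepsilon$ and the main rule otherwise, and outputs $x_0+Bv$. Appendix B gives the full proof.

## 5. The Price of Monotonicity

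The logarithmic terms in Theorem 4.1 are absent from (2.1). They cannot be removed.

**Theorem 5.1 (Lower Bound for Monotone Policies)** *There is a universal $c>0$ such that, for all large $n$, some packing polytope $\mathcal X_n\subseteq[0,1]^n$ has the following property. For every monotone policy and every $\sigma\in(0,\infty)^n$, the entries of $\sigma$ can be permuted so that*

$$\sup_\mu R(\mu,\nu)\ge c\left(\|\sigma\|_1+\sqrt{\log n}\,\|\sigma\|_2\right).$$

A monotone policy must fix its default independently of which coefficients are noisy. Some option receives very little default weight. If that option is the noisy one, it needs a signal of order $\sqrt{\log n}$ standard errors to be chosen reliably.

**Corollary 5.2 (Exact Order for Packing Problems)** *As $n\to\infty$,*

$$\sup_{\text{packing }\mathcal X\subseteq[0,1]^n}\ \ \inf_{\text{monotone policies}}\ \ \sup_{\mu,\nu}\ \frac{R(\mu,\nu)}{R^*(\nu)}=\Theta(\sqrt{\log n}),$$

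*where the trivial region $\{0\}$ is excluded.*

Both results are proved in Appendix C.

## 6. Conclusion and Future Directions

Whether SAA can be hurt by more data depends only on the geometry of the feasible region, and for most combinatorial problems it can be. Policies that are never hurt exist for every region. They cost little in worst-case regret, but they cannot in general be best-in-class.

Our construction is theoretical. It uses a John ellipsoid and the exact Gaussian integral $m$, and it gives up SAA's exponential convergence at a fixed $\mu$. An efficient version would be valuable. We also do not know whether the upper bound in Corollary 5.2 holds for all compact regions.

## Appendix A: Proofs of the Results in Section 3

We use one classical fact: a polytope is a zonotope if and only if all of its two-dimensional faces are centrally symmetric (Bolker 1969).

### A.1. Proofs of Theorem 3.1 and Corollary 3.2

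*Sufficiency.* Over $x_0+\sum_i[0,d_i]$ with $d_i\ne0$, SAA almost surely chooses $x_0+\sum_id_i\,\mathbb I(\hat\mu^\top d_i>0)$. Hence

$$R(\mu,\nu)=\sum_i|\mu^\top d_i|\ \Phi\!\left(-\frac{|\mu^\top d_i|}{|\sigma\circ d_i|}\right), \tag{A.1}$$

which is nondecreasing in each $\sigma_j$.

*Necessity.* Suppose SAA is monotone. Let $Q$ be a two-dimensional face, and let $g$ be an objective whose set of maximizers is $Q$. For fixed $\mu$ and $\nu$, SAA at mean $tg+\mu$ makes the same choice as SAA over $Q$ at mean $\mu$ with the same noise, except with probability $e^{-\Omega(t^2)}$. On the exceptional event it loses $O(t)$. Its regret therefore converges, as $t\to\infty$, to that of SAA over $Q$. So SAA over $Q$ is monotone, and Lemma 2.3 applies to it.

Choose two coordinates, say 1 and 2, onto which the plane of $Q$ projects injectively. Let $Q'$ be the projected polygon. Set $\sigma_1=1$ and $\sigma_2=t$, and send the other $\sigma_j$ to zero. By bounded convergence,

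$$\bar x(t)=\mathbb E\ \arg\max_{x\in Q'}(\xi_1x_1+t\xi_2x_2)$$

is constant in $t>0$.

List the edge vectors $d_i=(\alpha_i,\beta_i)$ of $Q'$ counterclockwise. Edge $i$ is optimal when $(\xi_1,\xi_2)$ points along $(t\beta_i,-\alpha_i)$. The angle $\varphi_i(t)$ of this direction has derivative $\alpha_i\beta_i/(\alpha_i^2+t^2\beta_i^2)$. The vertex between edges $i$ and $i+1$ is chosen with probability $(\varphi_{i+1}-\varphi_i)/2\pi$. Summation by parts gives

$$0=-2\pi\,\bar x'(t)=\sum_i\frac{\alpha_i\beta_i}{\alpha_i^2+t^2\beta_i^2}\,d_i=\sum_{r>0}\frac r{r^2+t^2}\,(E_r-E_{-r}),$$

where $E_r$ is the sum of the edge vectors with $\alpha_i/\beta_i=r$.

The functions $t\mapsto1/(r^2+t^2)$ are linearly independent, so $E_r=E_{-r}$. These two vectors lie on different lines through the origin, so both vanish. Since all edge vectors sum to zero, the horizontal ones also sum to zero, as do the vertical ones. The edges therefore come in opposite pairs. Hence $Q'$ and $Q$ are centrally symmetric. □

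*Proof of Corollary 3.2:* Cubes and boxes give zonotopes. Conversely, write a zonotope with binary vertices using pairwise nonparallel generators $d_i$. Each $d_i$ is an edge vector, so it lies in $\{0,\pm1\}^n$. The range of $x_j$ has length $\sum_i|d_{ij}|\le1$, so the supports are disjoint.

A packing zonotope contains 0 and is symmetric about some point $c$. Thus it contains $2c$, and $2c-x\ge0$ for each of its points $x$. It therefore equals the box $\{0\le x\le2c\}$. □

### A.2. Proof of Theorem 3.3

On a cube, SAA has all three properties, by (A.1) and its limits as some $\sigma_j\to0$.

Suppose $\mathcal X$ is not a cube and some policy has all three properties. Then some two-dimensional face is not centrally symmetric. Project it injectively onto two coordinates, say 1 and 2. Its vertices map to three corners of the unit square. After replacing $x_j$ by $1-x_j$ where needed, the face is a triangle with vertices $v_0,v_1,v_2$ at which $(x_1,x_2)=(0,0),(1,0),(0,1)$. Let $g$ be an objective whose set of maximizers is this triangle.

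*Step 1: Tie-breaking probabilities.* Put $\operatorname{gap}_\mu(x)=Z^*(\mu)-\mu^\top x$. Call $\mu$ a *$j$-tie* if it has optimal solutions with $x_j=0$ and with $x_j=1$. Let $\nu^{j,S}$ equal $S$ in coordinate $j$ and $\infty$ elsewhere.

Fix a $j$-tie $\mu$. By iii), the decision at mean $\mu+te_j$ and precision $\nu^{j,S}$ has $\operatorname{gap}_\mu=0$. Its expected reward is therefore $Z^*(\mu)+t\,p_j(\mu+te_j,\nu^{j,S})$. As in Lemma 2.3, monotonicity implies that $a_j(\mu)=p_j(\mu,\nu^{j,S})$ does not depend on $S$.

Since $\nu^{j,S}\ge S\mathbf 1$, monotonicity also gives

$$t\left[p_j(\mu+te_j,S\mathbf 1)-p_j(\mu+te_j,\nu^{j,S})\right]\le\operatorname{gap}_\mu\big(p(\mu+te_j,S\mathbf 1)\big).$$

Take $t=\pm\gamma/\sqrt S$ with $\gamma>0$. This shift changes each data distribution by at most $\gamma/2$ in total variation, so

$$|p_j(\mu,S\mathbf 1)-a_j(\mu)|\le\gamma+\frac{\sqrt S}\gamma\max_\pm\ \operatorname{gap}_\mu\big(p(\mu\pm\gamma e_j/\sqrt S,S\mathbf 1)\big). \tag{A.2}$$

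At a fixed mean $\mu$, the decision's gap is bounded and has expectation $O(1/S)$ by ii). The likelihood ratio of the shift has $L^3$ norm $e^{\gamma^2}$. By Hölder's inequality, the expected gap after the shift is $O(S^{-2/3})$. Thus the last term of (A.2) vanishes as $S\to\infty$, for fixed $\mu$ and $\gamma$. In particular, $p_j(\mu,S\mathbf 1)\to a_j(\mu)$.

*Step 2: The policy neglects $v_0$.* For small $\epsilon>0$, the maximizers of $\mu^\epsilon=g+\epsilon(e_1+e_2)$ form the edge $[v_1,v_2]$, on which $x_1+x_2=1$. So $\mu^\epsilon$ is both a 1-tie and a 2-tie. Since its regret vanishes, $a_1(\mu^\epsilon)+a_2(\mu^\epsilon)=1$.

Add the inequalities (A.2) at $\mu^\epsilon$ for $j=1,2$. For fixed $S$, both $p(\cdot,S\mathbf 1)$ and the right side of (A.2) are continuous in $\mu$. Letting $\epsilon\to0$, then $S\to\infty$, and then $\gamma\to0$ yields

$$p_1(g,S\mathbf 1)+p_2(g,S\mathbf 1)\to1.$$

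Implement the policy as a lottery over $\mathcal X$. At mean $g$, it selects one of $v_0,v_1,v_2$ with probability tending to one. By the last display, it selects $v_0$ with probability tending to zero.

*Step 3: Contradiction.* Fix $M>0$ and consider the mean $g-M(e_1+e_2)/\sqrt S$. By Hölder's inequality, the probability of selecting $v_0$ still tends to zero. For large $S$, every other point of $\mathcal X$ is worse than $v_0$ by at least $M/\sqrt S$. Hence $\liminf_S\sqrt S\sup_\mu R(\mu,S\mathbf 1)\ge M$. Since $M$ is arbitrary, this contradicts ii). □

### A.3. Proof of Proposition 3.4

Let $\alpha=\epsilon/16$, $\nu_{\max}=\alpha^2$ and $\nu'=\nu_{\max}\mathbf 1$. Draw the $\mu_j$ independently from a Bernoulli$(4\alpha)$ distribution. Under $\nu'$, conditioning on $\mu_j=1$ changes the law of the data by at most $\alpha$ in total variation. Any policy therefore satisfies

$$\mathbb E[\mu^\top x]\le4\alpha\sum_j(\mathbb Ex_j+\alpha)\le8\alpha^2n=\epsilon\alpha n/2.$$

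By Markov's inequality and the law of large numbers, for large $n$ some $\mu$ has at least $3\alpha n$ ones and satisfies $\mu^\top p(\mu,\nu')\le\epsilon\alpha n$. For this $\mu$, $Z^*(\mu)=\alpha n$.

Choose $u>0$ with $\Phi(-u\alpha)\le\epsilon\alpha/2$. Then choose $\nu_{\min}<\nu_{\max}$ with $\Phi((1-u)\sqrt{\nu_{\min}})\ge0.4$. Let $\nu_j=\nu_{\min}$ where $\mu_j=1$, and $\nu_j=\nu_{\max}$ elsewhere. With probability tending to one, more than $\alpha n$ estimates exceed $u$, and SAA spends its whole budget on such items. The expected number of worthless items above $u$ is at most $\epsilon\alpha n/2$. So SAA, and hence the given policy, earns at least $(1-\epsilon/2-o(1))\alpha n$. □

## Appendix B: Proofs of the Results in Section 4

Assume $\Lambda\ge2$ and put $\omega=e^{-\Lambda^2/16}$. We write $O^*(t)$ for a quantity of magnitude at most $C'K^{C'}t$, where $C'$ is universal and does not depend on $C_0$. Since $K\le8C_0n^2$ and $\omega=n^{-C_0^2/16}$, a large enough $C_0$ makes each $O^*(\omega)$ term below smaller than any prescribed power of $1/K$, simultaneously for all $n\ge2$.

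Write $\partial_j=\partial/\partial\sigma_j$. The maximizer defining $G(\theta+\eta)$ is almost surely unique, because $\eta$ has a density and $\Pi(0)\neq0$ almost surely. Danskin's theorem and dominated convergence give

$$D_j(\theta)\equiv\partial_jF(\theta)=\mathbb EA_j,\qquad A_j=\mathbb I(G>0)\left[\xi_jb_j^\top v+\delta\zeta^\top v-\partial_j\Pi(v)\right],$$

where $G$ and $v$ are evaluated at $\theta+\eta$. Let $P(\theta)=\mathbb P(G(\theta+\eta)>0)$.

### B.1. Auxiliary Lemmas for Theorem 4.1

**Lemma B.1 (The Main Rule Is Nearly Monotone)** *For either charge:*

a) $P(0)=O^*(\omega^4)$.

b) $D_j(\theta)\le-P(\theta)/(2n)+O^*(\omega)$ *for all $\theta$.*

c) $P(\theta)\ge1/2$ *whenever* $|\theta|\ge Ks/2$.

*Proof:* Since $K/2\ge\sqrt n+\Lambda$, Gaussian concentration gives $1-q_0\le e^{-\Lambda^2/2}$. When $|\zeta|\le K/2$, we have $\delta|\zeta^\top v|\le1/(2n)$ on $V$. So in a), the term $s/n$ of the charge covers the noise $\delta s\zeta$ outside an event of probability at most $\omega^4$. In b), these two terms together contribute

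$$\mathbb E\big[\mathbb I(G>0)(\delta\zeta^\top v-1/n)\big]\le-P(\theta)/(2n)+O^*(\omega).$$

It remains to bound the other terms.

*Charge ii).* If all $|\xi_j|\le\Lambda$, the rest of the charge covers $\sum_j\sigma_j\xi_jb_j^\top v$. A union bound gives a). For b), the remaining part of $A_j$ is at most $(|\xi_j|-\Lambda)^+$, whose mean is $O^*(\omega)$.

*Charge i).* Since $x_0+Bv\in[0,1]^n$, we have $\xi_jb_j^\top v\le f_j(\xi_j)$, where $f_j(t)=t^+-x_{0j}t$. This function is 1-Lipschitz, and $\mathbb Ef_j(\xi_j)=1/\sqrt{2\pi}$. When $|\zeta|\le K/2$, the event $G(\eta)>0$ requires

$$\sum_j\sigma_j\left(f_j(\xi_j)-\tfrac1{\sqrt{2\pi}}\right)-\kappa\zeta_0>\kappa\Lambda .$$

The left side is centered and $\sqrt2\kappa$-Lipschitz in $(\xi,\zeta_0)$. This event thus has probability at most $e^{-\Lambda^2/4}=\omega^4$, proving a).

For b), let $r=\sigma_j/\kappa=\partial_j\kappa\le1$. We have $G(\theta+\eta)>0$ exactly when $\zeta_0<U$, where

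$$U=\frac1\kappa\left(\max_{v\in V}(\theta+\eta)^\top v-\frac sn-\frac s{\sqrt{2\pi}}\right)-\Lambda .$$

The variable $U$ is independent of $\zeta_0$ and is $r$-Lipschitz in $\xi_j$. Recall the Gaussian covariance identity: for Lipschitz $f$ and $h$,

$$\operatorname{Cov}(f(Y),h(Y))=\int_0^1\mathbb E[f'(Y)h'(Y_t)]\,dt,$$

where $Y,Y_t$ are standard normals with correlation $t$. Applying it in $\xi_j$ to $f_j$ and $\Phi(U)$ gives

$$\mathbb E\left[\mathbb I(\zeta_0<U)\left(f_j(\xi_j)-\tfrac1{\sqrt{2\pi}}\right)\right]\le r\,\mathbb E\phi(U)=-r\,\mathbb E[\zeta_0\,\mathbb I(\zeta_0<U)].$$

The remaining part of $\mathbb EA_j$ is therefore at most

$$r\,\mathbb E[\mathbb I(\zeta_0<U)(-2\zeta_0-\Lambda)]\le\mathbb E(2|\zeta_0|-\Lambda)^+=O^*(\omega).$$

For c), take $v=\theta/|\theta|\in V$. Then $G(\theta+\eta)>0$ unless $|\eta|+|\Pi(v)|\ge|\theta|$. For either charge, $\mathbb E[|\eta|+|\Pi(v)|]\le(\Lambda+3)s\le Ks/4$. Markov's inequality completes the proof. □

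**Lemma B.2 (Flatness at the Origin)** *The quantities $F(0)/s$, $|m|$, $D_j(0)$ and $s|\partial_jm|$ are $O^*(\omega)$. Moreover, for all $\theta$,*

$$D_j(\theta)-D_j(0)-\theta^\top\partial_jm\le O^*(\omega)\,|\theta|^2/s^2 .$$

*Proof:* In this proof, evaluate $G$, $v$ and $A_j$ at $\theta=0$. The variables $G/s$, $|v|$ and $A_j$ are $O^*(1+|\xi|+|\zeta|+|\zeta_0|)$. By Lemma B.1a), they vanish outside an event of probability $O^*(\omega^4)$. By the Cauchy–Schwarz inequality, their $L^2$ norms are $O^*(\omega)$. This bounds $F(0)/s$, $m=\mathbb Ev$ and $D_j(0)$.

Let $u=\theta/(\delta s)$ and $L=\exp(u^\top\zeta-|u|^2/2)$. Translating $\zeta$ by $u$ gives

$$F(\theta)=\mathbb E[GL],\qquad D_j(\theta)=\mathbb E[(A_j-\delta u^\top v)L].$$

The first identity implies $m=\mathbb E[G\zeta]/(\delta s)$. Hence $\partial_jm=(\mathbb E[A_j\zeta]-\delta m)/(\delta s)$, which bounds $s|\partial_jm|$. Combining these identities,

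$$D_j(\theta)-D_j(0)-\theta^\top\partial_jm=\mathbb E[A_j(L-1-u^\top\zeta)]-\delta\,\mathbb E[u^\top v\,(L-1)].$$

If $|u|\le1$, then

$$\mathbb E(L-1)^2=e^{|u|^2}-1\le2|u|^2,\qquad \mathbb E(L-1-u^\top\zeta)^2=e^{|u|^2}-1-|u|^2\le|u|^4 .$$

By Cauchy–Schwarz, the quantity to be bounded is $O^*(\omega)|u|^2$. If $|u|>1$, Lemma B.1b) and the bounds already proved show that it is at most $O^*(\omega)(1+|u|)\le O^*(\omega)|u|^2$. Finally, $|u|=O^*(|\theta|/s)$. □

### B.2. Proof of Theorem 4.1

*Feasibility.* When the indicator in (4.1) equals one, the projection equals $\ell/K$ and has norm at most $1/2$. Since $q_0\ge1/2$, the correction has norm $O^*(\omega)\le1/2$. The auxiliary rule thus takes values in $V$.

*Monotonicity.* Let $a=\theta/s$ and $q(a)=\mathbb P(|a+\zeta|\le K/2)/q_0$. The policy's expected gain over $x_0$ is

$$W=(1-\varepsilon)\left[F(\theta)-F(0)-q(a)\,\theta^\top m\right]+\varepsilon\,\theta^\top\mathbb E\operatorname{proj}_V\!\left(\frac{a+\zeta}K\right).$$

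Let $J$ be the Jacobian of $\operatorname{proj}_V$. It is positive semidefinite almost everywhere and equals the identity inside the unit ball. Since $\partial_ja=-a/s$,

$$\partial_jW=(1-\varepsilon)H_j-\frac\varepsilon K\,a^\top\mathbb E\left[J\!\left(\frac{a+\zeta}K\right)\right]a, \tag{B.1}$$

where

$$H_j=D_j(\theta)-D_j(0)-q(a)\,\theta^\top\partial_jm+(a^\top m)\,(a^\top\nabla q(a)).$$

We have $\nabla q(a)=\mathbb E[\zeta\,\mathbb I(|a+\zeta|\le K/2)]/q_0$. So $q(a)$ and $|\nabla q(a)|$ are both at most $2\,\mathbb P(|a+\zeta|\le K/2)^{1/2}$. This bound never exceeds 2, and it is at most $2e^{-|a|^2/16}$ when $|a|\ge K$. Since $q(0)=1$, it follows that

$$|1-q(a)|\le2|a|,\qquad|a|\,q(a)=O^*(1),\qquad|a|^2|\nabla q(a)|=O^*(1). \tag{B.2}$$

There are two cases.

- **Case 1: $|a|\le K/2$.** Lemma B.2 and (B.2) give $H_j\le O^*(\omega)|a|^2$. The point $(a+\zeta)/K$ lies in the unit ball with probability at least $1/2$, so the subtracted term in (B.1) is at least $\varepsilon|a|^2/(2K)$. Hence $\partial_jW\le0$.
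- **Case 2: $|a|>K/2$.** Lemma B.1b) and c) give $D_j(\theta)\le-1/(4n)+O^*(\omega)$. By Lemma B.2 and (B.2), the other three terms of $H_j$ are $O^*(\omega)$. So $H_j\le0$, and again $\partial_jW\le0$.

The expected reward is therefore nonincreasing in every $\sigma_j$.

*Regret.* Let $v^*$ maximize $\theta^\top v$ over $V$, so that $R=\theta^\top v^*-W$. Evaluating the maximum in $G$ at $v^*$ gives $F(\theta)\ge\theta^\top v^*-\mathbb E\Pi(v^*)$. By Lemma B.2 and (B.2),

$$F(0)+q(a)|\theta^\top m|\le O^*(\omega)s\le s/n .$$

The point $\tilde v=\operatorname{proj}_V(\ell/K)$ maximizes $\ell^\top v-K|v|^2/2$ over $V$. Hence

$$a^\top(v^*-\tilde v)\le\zeta^\top(\tilde v-v^*)+Kn^2/2,$$

and the right side has mean at most $Kn^2$. The projection thus contributes at most $\varepsilon sKn^2=s/n$ to the regret. Altogether,

$$R\le\mathbb E\Pi(v^*)+2s/n .$$

This is at most $s/\sqrt{2\pi}+(\Lambda+3)\kappa$ for charge i), and at most $(\Lambda+3)\Delta(\sigma)$ for charge ii). □

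## Appendix C: Proofs of the Results in Section 5

*Proof of Theorem 5.1:* Let $k=\lceil\log n\rceil$ and $M=\lfloor n/(2k)\rfloor$. Fix disjoint sets $I_1,\dots,I_M$ of $k$ coordinates each, and define

$$\mathcal X_n=\Big\{x\in[0,1]^n:\ \sum_{i=1}^M\max_{j\in I_i}x_j\le1\Big\}.$$

We exhibit two permutations of $\sigma$.

First, at least $n/2$ coordinates belong to no $I_i$. Placing the largest entries of $\sigma$ on them gives $w(\sigma)\ge\|\sigma\|_1/(2\sqrt{2\pi})$. By (2.1), the worst-case regret is then at least a constant times $\|\sigma\|_1$.

Second, by Lemma 2.3, the default $p(0,\nu)\in\mathcal X_n$ is the same for all $\nu$. Hence some set $I=I_i$ has $p_j(0,\nu)\le1/M$ for all $j\in I$ and all $\nu$. Place the $k$ largest entries of $\sigma$ on $I$, and let $\lambda=\sqrt{\log(M/4)}$. Take $\mu_j=\lambda\sigma_j^2/\|\sigma_I\|_2$ on $I$ and $\mu_j=0$ elsewhere, so that $Z^*(\mu)=\lambda\|\sigma_I\|_2$.

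The fraction $\psi=\mu^\top x/Z^*(\mu)$ lies in $[0,1]$. When the data have mean zero, its expectation is at most $1/M$. The likelihood ratio of mean $\mu$ to mean zero has second moment $e^{\lambda^2}$. By Cauchy–Schwarz, $\mathbb E_\mu\psi\le(e^{\lambda^2}/M)^{1/2}=1/2$. Thus

$$R(\mu,\nu)\ge\tfrac12\sqrt{\log(M/4)}\ \|\sigma_I\|_2 .$$

Every entry outside $I$ is at most $\|\sigma\|_1/k$, so $\|\sigma_{I^c}\|_2\le\|\sigma\|_1/\sqrt k$. Therefore

$$\sqrt{\log n}\,\|\sigma\|_2\le\sqrt{\log n}\,\|\sigma_I\|_2+\|\sigma\|_1 .$$

Since $\log(M/4)\ge\frac12\log n$ for large $n$, the larger of the two regret bounds proves the theorem. □

*Proof of Corollary 5.2:* In a packing region, any $x$ remains feasible after zeroing the coordinates with $\xi_j<0$. Hence

$$w(\sigma)\ge\frac{\max_{x\in\mathcal X}\sigma^\top x}{\sqrt{2\pi}}\ge\frac{\Delta(\sigma)}{2\sqrt{2\pi}} .$$

The upper bound follows from Theorem 4.1 ii) and (2.1). For the lower bound, apply Theorem 5.1 to $\sigma=(1,1/n,\dots,1/n)$. For some permutation, the monotone policy has worst-case regret at least $c\sqrt{\log n}$, whereas $R^*(\nu)\le2/\sqrt{2\pi}$ by (2.1). □
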